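# Bayes Optimality of Information Discriminant Analysis: A Proof from One Scalar Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nenadic's optimality theorem states that information discriminant analysis preserves the Bayes error of Gaussian classes whose differences lie in a signal subspace of the extracted dimension. We give a short, self-contained proof whose only inequality is $\log x\le x-1$, used once. The inequality gives the maximum of the objective, and its equality case shows that every maximizer preserves the posterior class probabilities. The argument also closes a gap in the last step of the original proof. An example shows that the Gaussian hypothesis must be read as joint Gaussianity of signal and noise.

**Index Terms**—Feature extraction, information discriminant analysis, Bayes error, sufficiency, projection pursuit.

## 1 Introduction

Linear feature extraction replaces an observation by a few linear combinations of its attributes. Since the Bayes error of the features is hard to evaluate, they are usually chosen by maximizing a more tractable objective. It is then natural to ask when this substitution costs nothing.

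Nenadic [1, Theorem 4] gave such conditions for *information discriminant analysis* (IDA), which maximizes an entropy difference called the $\mu$-measure. The determinant form of this objective had been used by Padmanabhan and Dharanipragada [2], and Kumar and Andreou [3] had treated a related signal-and-noise model by maximum likelihood. The closest later work is that of Cook and Forzani [4]. They obtained the same objective as a profile likelihood and identified its population maximizer with the subspace of *sliced average variance estimation* (SAVE), which offers a second route to the theorem.

In this paper, we attach to each feature extraction matrix an explicit approximation of the class densities and show that a maximizer must make it exact. The ingredients are classical. The approximation is the marginal replacement step of projection pursuit density estimation [5], [6]; here it is also the population version of the fitted model in [4]. Obtaining sufficiency from equality in an information inequality goes back to Kullback and Leibler [7]. Reading the determinant objective as an average divergence from a moment-matched Gaussian is familiar from mixture reduction [8]. Our contribution is to combine these ideas into a direct proof that needs no preparatory results.

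Section 2 fixes the notation. Section 3 states and proves the theorem. Section 4 compares the proof with earlier ones and examines the Gaussian hypothesis, and Section 5 concludes.

## 2 Bayes Error and the $\mu$-Measure

Let $\Omega$ take the values $\omega_1,\dots,\omega_c$ with probabilities $p_i>0$. Let the observation $\mathrm R\in\mathbb R^n$ have the probability density function (PDF) $f_i$ and the covariance $\Sigma_i>0$ in class $\omega_i$, and let $\Sigma$ be its overall covariance. For a feature vector $\mathrm X$, the Bayes error is

$$\varepsilon_{\mathrm X}=1-E\Big[\max_i P(\omega_i\mid \mathrm X)\Big],\tag{1}$$

and the $\mu$-measure is

$$\mu(\mathrm X;\Omega)\triangleq H_g(\mathrm X)-\sum_{i=1}^c p_i\,H(\mathrm X\mid\omega_i).\tag{2}$$

Here, $H$ is differential entropy with natural logarithms, and $H_g(\mathrm X)$ is the entropy of the Gaussian with the mean and covariance of $\mathrm X$.

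IDA maximizes $\mu(T\mathrm R;\Omega)$ over full-rank matrices $T\in\mathbb R^{m\times n}$, where $m<n$. For Gaussian classes, (2) coincides with the determinant form used in computations,

$$\mu(T\mathrm R;\Omega)=\frac12\Big[\log|T\Sigma T^{\top}|-\sum_{i=1}^c p_i\log|T\Sigma_iT^{\top}|\Big],\tag{3}$$

so the theorem below covers both definitions.

## 3 Bayes Optimality of IDA

### 3.1 The Optimality Theorem

Suppose that

$$\mathrm R=M\begin{bmatrix}\mathrm S\\ \mathrm N\end{bmatrix},\tag{4}$$

where $M$ is nonsingular, and the signal $\mathrm S\in\mathbb R^m$ and the noise $\mathrm N\in\mathbb R^{n-m}$ are jointly Gaussian in each class. The class covariances may differ, and the noise may be correlated with the signal.

**Theorem 1 (Nenadic).** *In the model (4), let $\mathrm N$ be conditionally independent of $\Omega$ given $\mathrm S$. Then every full-rank $T\in\mathbb R^{m\times n}$ that maximizes $\mu(T\mathrm R;\Omega)$ satisfies*

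$$\mu(T\mathrm R;\Omega)=\mu(\mathrm S;\Omega)\qquad\text{and}\qquad\varepsilon_{T\mathrm R}=\varepsilon_{\mathrm R}.$$

**Proof.** In each class, the law of $\mathrm N$ given $\mathrm S=s$ has the form $\mathcal N(As+b,C)$, and by hypothesis $A$, $b$, and $C$ do not depend on the class. Thus, $\mathrm W\triangleq\mathrm N-A\mathrm S$ is Gaussian and independent of $(\mathrm S,\Omega)$. Since $\mathrm R$ is an invertible linear image of $(\mathrm S,\mathrm W)$, the two vectors admit the same linear features and the same classifiers. We may therefore take $\mathrm R=(\mathrm S,\mathrm W)$, so that $\mathrm S=T_0\mathrm R$ with $T_0=[\,I_m\mid 0\,]$.

Let $g$ be the Gaussian PDF with the mean and covariance of $\mathrm R$. For any full-rank $T$, let $f_{i,T}$ and $g_T$ be the PDFs of $Tr$ when $r$ is drawn from $f_i$ and $g$, respectively. Define

$$q_{i,T}(r)\triangleq g(r)\,\frac{f_{i,T}(Tr)}{g_T(Tr)}.\tag{5}$$

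These positive, continuous functions have three properties.

1. $\int q_{i,T}=1$. Indeed, the integral is the mean of $f_{i,T}/g_T$ under $g_T$.

2. $q_{i,T_0}=f_i$. Indeed, if $\varphi$ is the PDF of $\mathrm W$, then $f_i(s,w)=f_{i,T_0}(s)\varphi(w)$. Likewise, $g(s,w)=g_{T_0}(s)\varphi(w)$, because $\mathrm W$ is Gaussian and uncorrelated with $\mathrm S$.

3. $\mu(T\mathrm R;\Omega)=\sum_i p_i\int f_i\log(q_{i,T}/g)$. To see this, substitute
$$H(T\mathrm R\mid\omega_i)=-\int f_i(r)\log f_{i,T}(Tr)\,dr,\qquad H_g(T\mathrm R)=-\int g(r)\log g_T(Tr)\,dr$$
in (2). Since $\log g_T(Tr)$ is quadratic in $r$, the weight $g$ in the last integral can be replaced by $\sum_i p_if_i$, which has the same first two moments.

By these properties and $\log x\le x-1$,

$$\mu(T\mathrm R;\Omega)-\mu(\mathrm S;\Omega)=\sum_{i=1}^c p_i\int f_i\log\frac{q_{i,T}}{f_i}\;\le\;\sum_{i=1}^c p_i\int(q_{i,T}-f_i)=0.\tag{6}$$

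A maximizer $T$ does at least as well as $T_0$, so it gives equality in (6). This is the first claim.

Since $\log x=x-1$ only at $x=1$, equality and continuity force $f_i=q_{i,T}$ everywhere, for every $i$. The factor $g(r)/g_T(Tr)$ in (5) is common to all classes and cancels in Bayes' rule:

$$P(\omega_i\mid \mathrm R=r)=\frac{p_i\,f_{i,T}(Tr)}{\sum_j p_j\,f_{j,T}(Tr)}=P(\omega_i\mid T\mathrm R=Tr).\tag{7}$$

By (1), $\varepsilon_{T\mathrm R}=\varepsilon_{\mathrm R}$. □

### 3.2 Recovery of the Signal Subspace

In [1], extracting the signal subspace means that $\mu(T\mathrm R;\Omega)=\mu(\mathrm S;\Omega)$. This does not always make $T\mathrm R$ an invertible image of $\mathrm S$. For example, let $\mathrm S=(\mathrm S_1,\mathrm S_2)$, and let $(\mathrm S_2,\mathrm N)$ be a standard Gaussian pair independent of $(\mathrm S_1,\Omega)$. Then $(\mathrm S_1,\mathrm N)$ is also a maximizing feature vector. Such superfluous dimensions are the only obstacle.

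**Corollary 1.** *Under the conditions of Theorem 1, suppose that the posteriors $P(\omega_i\mid\mathrm R)$ are not determined by fewer than $m$ linear features. Then every maximizer satisfies $T\mathrm R=B\,\mathrm S$ for some nonsingular $B$.*

**Proof.** Identity (7) holds for both $T$ and $T_0$, so the posteriors are unchanged when $r$ is translated by an element of $K=\ker T+\ker T_0$. They are therefore determined by $n-\dim K$ linear features, which forces $\dim K\le n-m$. Both kernels have dimension $n-m$, so they coincide, and $T=BT_0$ with $B$ nonsingular. □

## 4 Discussion

### 4.1 Comparison with Earlier Proofs

The proof in [1] rests on two preliminary theorems. The first is the invariance of $\mu$, derived from the transformation law of entropy. The second is a data processing inequality for $\mu$. Its proof completes $T$ to an invertible matrix and uses the chain rule, a conditional maximum entropy bound, and the fact that conditioning reduces entropy. Another chain rule calculation then gives $\mu(\mathrm S;\Omega)=\mu(\mathrm R;\Omega)$, and a separate calculation gives $\varepsilon_{\mathrm S}=\varepsilon_{\mathrm R}$.

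The last step of [1] infers $\varepsilon_{T\mathrm R}=\varepsilon_{\mathrm S}$ from the invariance of the Bayes error under invertible maps. This presumes that $T\mathrm R$ is an invertible image of $\mathrm S$, which can fail (see Section 3.2). That proof can be completed by adding an analysis of equality in its data processing inequality.

The route through [4] has two stages. The maximizer is identified with the SAVE subspace [4, Proposition 2], using properties of positive definite matrices and the concavity of the log determinant (see also [9, Section 3.3]). One then needs the fact that this subspace is sufficient for Gaussian classes. The first stage has the merit of describing the maximizer without distributional assumptions, but Theorem 1 does not require such a description.

The present proof uses no entropy chain rule, maximum entropy bound, or matrix inequality, and it never has to locate the maximizer. Both conclusions come from the single line (6).

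### 4.2 The Gaussian Hypothesis

The statement in [1] says that $\mathrm S|\Omega$ and $\mathrm N|\Omega$ are Gaussian. Its proof treats them as jointly Gaussian when it concludes that $\mathrm N|\mathrm S,\Omega$ is Gaussian, and we have adopted that reading. With only separate Gaussianity, the statement would be false.

To see this, take two equally likely classes, $m=2$, and $\mathrm S_1|\omega_i\sim\mathcal N(0,v_i)$ with distinct $v_1,v_2>0$. Let $\mathrm S_2$ and $\mathrm Z$ be standard Gaussian, and let $\xi$ be a fair random sign. Take these three to be independent of one another and of $(\mathrm S_1,\Omega)$, and set

$$\mathrm N=\xi\,\mathrm S_1+\mathrm Z,\qquad \mathrm R=(\mathrm S_1,\mathrm S_2,\mathrm N).$$

Then $\mathrm S|\omega_i$ and $\mathrm N|\omega_i$ are each Gaussian, and the law of $\mathrm N$ given $\mathrm S$ is the same in both classes. The class means vanish and $\Sigma_i=\operatorname{diag}(v_i,1,v_i+1)$, so (3) is additive over coordinates. The contribution of $\mathrm S_2$ is zero, while that of $\mathrm N$ is positive by the strict concavity of the logarithm. Hence,

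$$\mu\big((\mathrm S_1,\mathrm N);\Omega\big)>\mu(\mathrm S;\Omega).$$

The same holds under definition (2). Indeed, the two definitions agree for $\mathrm S$, and (2) is never smaller than (3), because a Gaussian has the largest entropy among PDFs with a given covariance [10].

The classes are finite mixtures of nondegenerate Gaussians, so either objective is continuous on the compact set of row spaces of $T$. Maximizers therefore exist, and each of them violates the first conclusion of Theorem 1.

## 5 Conclusion

We have proved the Bayes optimality of IDA for every maximizer, with any number of classes, unequal covariances, and correlated signal and noise. By (6), the amount by which a feature matrix falls short of $\mu(\mathrm S;\Omega)$ is the average Kullback-Leibler divergence of the class PDFs from their approximations (5). At a maximizer, the approximations are exact, and the features retain the posterior class probabilities.
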